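# A short proof of the asymptotic law of the L-MP test in sensor networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maya and Rey Vega derived the asymptotic distribution of the L-MP detector, which adds the generalized log-likelihood ratios computed separately by the nodes of a network with spatially dependent data. We give a short, self-contained proof of their result that treats the null hypothesis and weak signals together. One dominated convergence rule, applied at a single node, justifies every passage to the limit under an integral. One quadratic approximation then gives the laws of both the estimator and the statistic. The proof uses no Cramér–Rao argument, no contiguity theory and no regularity of the joint density. We also make explicit the regularity that the original proof leaves tacit, and show that the result is false without some condition of this kind.

## I. Introduction

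A sensor network without a fusion center can cheaply compute a sum with one term per node. This motivates the L-MP test of Maya and Rey Vega [1], in which each node fits its own marginal model and the network adds the resulting log-likelihood ratios. The terms are dependent, so their sum need not be asymptotically chi-square. The main result of [1], its Lemma 1, identifies the law as that of the squared norm of a Gaussian vector. The performance comparisons in that paper all rest on this lemma.

### A. Previous results in the literature

The proof in [1], which continues the work in [2], has two parts. The first treats the estimator with a vector mean value theorem and the inverse of a random Hessian. The second treats the statistic. It differentiates an asymptotic unbiasedness relation, derives a Cramér–Rao inequality, and integrates the factorization given by the equality case. That equality is not verified there.

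In statistics, the product of the marginals is called the independence likelihood [3]. The sandwich covariance and the weighted chi-square null law are well known [4], [5], as is the device of stacking the scores of separately fitted models [6]. The shortest complete route to the result that we know from this literature has two stages. The first proves the null case with a uniform law of large numbers and two Taylor expansions [7, Chs. 16, 18, 22]. The second passes to weak signals through local asymptotic normality and Le Cam's lemmas [8, Chs. 6, 7], which requires a regular joint model.

Expanding directly under a moving parameter goes back to [9], [10] for correctly specified likelihoods. Composite likelihoods under local alternatives are treated by Taylor expansions in [11]. The arguments of [12], [13] obtain normality from the quadratic shape of a true likelihood. Applied at the nodes, they give the individual laws but not the joint one. The finite-sample theory of [14] allows misspecification, but uses exponential moments and chaining.

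### B. Contributions and results

We prove both conclusions of [1, Lemma 1], under both hypotheses and for arbitrary local dimensions. The simplification comes from the following observation. If the score is evaluated at the true parameter, each error term is bounded by integrals over the observation of *one* node, whose model is correctly specified. Dominated convergence handles these integrals whether or not the true parameter moves. The second stage of the standard route therefore disappears, and the joint distribution enters only through a covariance matrix.

The tools are classical. We use Pratt's form of dominated convergence [15], whose use with a continuous Fisher information is familiar from [8, Lemma 7.6]. We also use the characteristic function proofs of the basic limit theorems, bracketing by a maximum and a minimum [7, Ch. 16], and expansion about the maximizer [7, Ch. 22]. The contribution is a complete proof that needs only these tools.

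Sections II and III define the model and the statistic. Section IV states the result, discusses its assumptions and compares the proofs. Section V concludes, and the Appendix contains the whole proof.

*Notation:* $\|\cdot\|$ is the Euclidean or operator norm, $\nabla$ acts on the parameter, and $\iota=\sqrt{-1}$. Convergence in law is written $\Rightarrow$, and $o_P(1)$ tends to zero in probability. Since the approximating laws $Q_L$ may depend on $L$, we write $X_L\overset{a}{\sim}Q_L$ when $\mathbb E\,g(X_L)-\int g\,dQ_L\to0$ for every bounded continuous $g$. The law of $\|n\|^2$ for $n\sim\mathcal N(\mu,\Sigma)$ in $\mathbb R^P$ is denoted $f_P(\mu,\Sigma)$.

## II. Model

Under $\mathcal H_i$, $i=0,1$, a network of $N$ nodes observes iid vectors $z_l=(z_1(l),\dots,z_N(l))$, $l=1,\dots,L$, with density $p(\cdot;\theta^i)$. The parameter $\theta^0$ is fixed and known, while $\theta^1$ may depend on $L$.

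Node $k$ has marginal density $p_k(\cdot;t_k)$, with $t_k\in\mathbb R^{M_k}$. We stack the local parameters as $t=(t_1,\dots,t_N)\in\mathbb R^P$. Their value under $\mathcal H_i$ is $t^i$, written $\theta^{\mathrm{loc},i}$ in [1]. A parameter seen by several nodes is estimated separately by each, so its copies are distinct coordinates of $t$.

As is implicit in differentiating the log-likelihood and solving the score equation, $t^0$ is an interior point, and near it the set where $p_k>0$ does not depend on $t_k$. Integrals are taken over that set. We fix a small closed ball $U_k$ about $t_k^0$, and write $\mathbb E_s$ for expectation over $x\sim p_k(\cdot;s)$.

## III. Statistic under study

The local maximum likelihood estimator (MLE) and the L-MP statistic are defined by
$$
\Lambda(t)=\sum_{k=1}^N\sum_{l=1}^L\log p_k(z_k(l);t_k),\qquad
\hat t=\arg\max_t\Lambda(t),\qquad
\log T_{\text{L-MP}}=\Lambda(\hat t)-\Lambda(t^0).
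$$
The maximization separates, and node $k$ computes $\hat t_k$ from its own data. Put
$$
\psi_k(x;s)=\nabla\log p_k(x;s),\qquad H_k(x;s)=-\nabla^2\log p_k(x;s),
$$
$$
\mathbf i_k(s)=\mathbb E_s\big[\psi_k(x;s)\psi_k(x;s)^T\big],\qquad \mathbf j_k(s)=\mathbb E_s\big[H_k(x;s)\big].
$$
Let $\psi(z_l;t)\in\mathbb R^P$ stack the scores $\psi_k(z_k(l);t_k)$. The result involves three matrices:

- $\mathbf j(t)$ is block diagonal with blocks $\mathbf j_k(t_k)$.
- $\mathbf i_{\rm MP}(t)$ is the second moment matrix of $\psi(z_l;t)$ under the product of the marginals. When the scores are centered, it is block diagonal with blocks $\mathbf i_k(t_k)$.
- $\tilde{\mathbf i}(\theta^i)$ is the second moment matrix of $\psi(z_l;t^i)$ under the joint density $p(\cdot;\theta^i)$.

## IV. Asymptotic performance analysis

### A. Results for general densities

The assumptions listed in [1] are, in our notation:

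- **i)** For all $k$ and $x$, $\log p_k(x;\cdot)$ is twice continuously differentiable on a neighborhood of $U_k$.
- **ii)** $\mathbb E_s\psi_k(x;s)=0$ for all $k$ and $s\in U_k$.
- **iii)** $\mathbf j(t^0)$ is nonsingular.
- **iv)** $\|t^1-t^0\|\le c/\sqrt L$ for a constant $c$.

In [1], iii) is also imposed at $t^1$, which will be automatic for large $L$. Condition iv) is written there for $\theta$. That form implies ours when $\theta\mapsto t$ is Lipschitz, as it is in both settings of [1], where $t$ consists of coordinates of $\theta$, possibly repeated.

We also state two background conditions, whose role in [1] is explained in Section IV-B.

- **(C)** The local MLE is consistent: $\hat t-t^i\to0$ in probability under $\mathcal H_i$.
- **(R)** For each $k$, the function $s\mapsto\mathbb E_sW_k(x;s)$ is finite and continuous on $U_k$, where
$$
W_k(x;s)=\|\psi_k(x;s)\|^2+\max_{s'\in U_k}\|H_k(x;s')\|.
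$$

By ordinary dominated convergence, (R) holds whenever $W_kp_k$ has an integrable bound that does not depend on $s$.

**Lemma 1** (Maya and Rey Vega). *Fix $i\in\{0,1\}$ and assume i)–iv), (C) and (R). Under $\mathcal H_i$,*
$$
\sqrt L(\hat t-t^i)\overset{a}{\sim}\mathcal N(0,\Gamma_i),\qquad
2\log T_{\text{L-MP}}\overset{a}{\sim}f_P(\mu_i,\Sigma_i),\tag{1}
$$
*where*
$$
\begin{aligned}
\Gamma_i&=\mathbf j(t^i)^{-1}\,\tilde{\mathbf i}(\theta^i)\,\mathbf j(t^i)^{-1},\\
\mu_i&=\sqrt L\,\mathbf i_{\rm MP}(t^0)^{1/2}(t^i-t^0),\\
\Sigma_i&=\mathbf i_{\rm MP}(t^i)^{1/2}\,\Gamma_i\,\mathbf i_{\rm MP}(t^i)^{1/2}.
\end{aligned}
$$

The proof is in the Appendix. It also shows that $\mathbf i_{\rm MP}=\mathbf j$ near $t^0$, and it allows the joint law to vary arbitrarily with $L$, given the marginals. This yields a uniform statement about error probabilities.

**Corollary 1.** *Under the assumptions of Lemma 1, let $F_{i,L}$ be the distribution function of $f_P(\mu_i,\Sigma_i)$. Then*
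$$
\sup_\tau\big|\mathbb P(2\log T_{\text{L-MP}}\le\tau\mid\mathcal H_i)-F_{i,L}(\tau)\big|\to0,
$$
*uniformly over all joint laws of $z_l$ with the given marginals.*

*Proof.* All the assumptions concern only the marginals, so it suffices to consider an arbitrary sequence of such joint laws. The diagonal blocks of $\tilde{\mathbf i}$ are $\mathbf i_k=\mathbf j_k$, so those of $\Sigma_i$ are identity matrices. Every subsequence therefore has a further one along which $(\mu_i,\Sigma_i)\to(\mu,\Sigma)$ with $\Sigma\ne0$. Along it, both laws converge weakly to $f_P(\mu,\Sigma)$. This limit has no atoms, so the distribution functions converge uniformly. ∎

### B. The background conditions

Condition (C) is asserted in [1, Sec. III-B] and used throughout its proof. That paper also takes three facts as available:

1. the continuity and equality of the information matrices, in the proof of its Corollary 1;
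2. the convergence of the averaged Hessian at consistent random points, in its Appendix;
3. the central limit theorem for the score under both hypotheses, also in its Appendix.

We use (R) only to prove these facts, which are (2)–(4) below. A reader who grants them, as [1] does, needs only part B of our Appendix.

Some such condition is necessary, because i)–iv) and (C) alone do not imply (1). Take $N=1$, $t=\theta\in[-\frac12,\frac12]$ and $\theta^0=0$, with
$$
p(x;\theta)=(1-\theta^2)\varphi(x-\theta)+\theta^2\,b(x-\theta^{-2}),\qquad p(x;0)=\varphi(x).
$$
Here $\varphi$ is the standard normal density and $b$ is a smooth density supported in $[0,1]$.

For fixed $x$, the second term vanishes when $\theta$ is near $0$. Thus i) holds, with $\psi(x;0)=x$ and $H(x;0)=3$. Near any $\theta\ne0$, that term is supported in a bounded set, so $\int p=1$ can be differentiated twice under the integral. This gives ii) and $\mathbf j(\theta)>0$ for every $\theta$. The parameter set is compact, $p$ is bounded and continuous in $\theta$, and its values for $x<0$ identify $\theta$. Hence (C) holds under $\mathcal H_0$ by Wald's consistency theorem [8, Thm. 5.14].

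At $\theta=0$ we have $\mathbf i_{\rm MP}=\tilde{\mathbf i}=1$ and $\mathbf j=3$, so (1) would give the null limit $\chi_1^2/9$. However, let $\bar z$ be the sample mean, drop the second term of $p$, and evaluate the likelihood at $\theta=\bar z/3$. With probability tending to one,
$$
2\log T_{\text{L-MP}}\ \ge\ 2L\Big[\log(1-\theta^2)+\theta\bar z-\tfrac12\theta^2\Big]_{\theta=\bar z/3}
=\tfrac13L\bar z^2+o_P(1).
$$
The right side converges in law to $\chi^2_1/3$, which contradicts (1).

### C. Gaussian model

Suppose that the marginals are Gaussian with unknown mean, variance or both. On a small ball, $W_kp_k\le K(1+x^4)e^{-x^2/K}$ for some $K$, which gives (R). Chebyshev's inequality for the first two sample moments gives (C). Both Gaussian cases of [1, Sec. IV-C] are therefore covered.

The lemma also covers cases where the joint laws are not contiguous. Take two jointly Gaussian nodes with common mean $\theta$, unit variances and correlation $|\theta|^{1/2}$, and let $\theta^0=0$ and $\theta^1=L^{-1/2}$. The average of $z_1(l)z_2(l)$ has mean $0$ under $\mathcal H_0$, mean at least $L^{-1/4}$ under $\mathcal H_1$, and variance $O(1/L)$ under both. It separates the hypotheses with vanishing error probabilities. Le Cam's third lemma does not apply to these joint laws, but Lemma 1 does.

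### D. Comparison of the proofs

| Step | Proof in [1] | Standard route [4], [7], [8] | Present proof |
|---|---|---|---|
| Averaged Hessian | Continuous mapping, with uniformity left tacit | Uniform law of large numbers | Two scalar averages per entry |
| Estimator | Mean value theorem, inverse of a random matrix | Score expansion, inverse of a random matrix | Gradient of one remainder |
| Statistic | Cramér–Rao equality case, then integration | A second expansion | Value of the same remainder |
| Weak signals | Limit theorems used as if $\theta^1$ were fixed | Local asymptotic normality of the joint model, Le Cam's first and third lemmas, computation of the shift | No additional step |

## V. Concluding remarks

The asymptotic law of the L-MP test follows from estimates at individual nodes and one quadratic approximation. Weak signals need no separate treatment. Since the joint density is never differentiated, the resulting approximations to the false alarm and miss probabilities hold uniformly over the spatial dependence.

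## Appendix: Proof of Lemma 1

Besides elementary facts on weak convergence and Lévy's continuity theorem, we use the following result.

**Theorem 1** (Dominated convergence with moving bounds [15]). *If $f_n\to f$ and $g_n\to g$ pointwise, $|f_n|\le g_n$, and $\int g_n\to\int g<\infty$, then $\int f_n\to\int f$.*

This is Fatou's lemma applied to $g_n+g-|f_n-f|$. Taking $g_n=KW_k(\cdot;s_n)p_k(\cdot;s_n)$, with $K$ constant, and using i) and (R), we obtain the rule
$$
s_n\to s\text{ in }U_k,\quad f_n\to f\text{ pointwise},\quad |f_n|\le KW_k(\cdot;s_n)
\quad\text{imply}\quad\mathbb E_{s_n}f_n\to\mathbb E_sf.\tag{D}
$$

We work under $\mathcal H_i$, and put
$$
J=\mathbf j(t^0),\qquad h_L=\sqrt L(t^i-t^0),\qquad u=\sqrt L(\hat t-t^i),\qquad S=L^{-1/2}\nabla\Lambda(t^i).
$$
The vectors $h_L$ are bounded by iv). The positive semidefinite matrices $\tilde{\mathbf i}(\theta^i)$ have bounded trace by (R). It suffices to prove (1) along a further subsequence of any given subsequence, so we may assume that $h_L\to h$ and $\tilde{\mathbf i}(\theta^i)\to V$.

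By (C) and iv), there are nonrandom closed balls $B_L$, centered at $t^0$ and with radii tending to zero, such that $t^i\in B_L$ and $\mathbb P(\hat t\in B_L)\to1$.

### A. Three applications of (D)

*Information.* By (D), $\mathbf i_k$ and $\mathbf j_k$ are continuous. We have $\nabla p_k=\psi_kp_k$ and $\nabla^2p_k=(\psi_k\psi_k^T-H_k)p_k$, and the latter has norm at most $W_kp_k$. For $s$ interior to $U_k$, any vector $v$ and small $\rho>0$, Fubini's theorem and ii) give
$$
\int_0^\rho(\mathbf i_k-\mathbf j_k)(s+rv)\,v\,dr=\int\big[\nabla p_k(x;s+\rho v)-\nabla p_k(x;s)\big]dx=0 .
$$
Divide by $\rho$ and let $\rho\to0$ to get $\mathbf i_k(s)=\mathbf j_k(s)$. With iii), this shows that
$$
\mathbf i_{\rm MP}=\mathbf j\text{ is continuous near }t^0,\quad\text{and }J\text{ is positive definite}.\tag{2}
$$

*Hessian.* Let $\eta(x;t_k)$ be an entry of $H_k(x;t_k)$, and let $\bar\eta$ be the corresponding entry of $J$. Let $Y_L(x)$ be the maximum of $\eta(x;t_k)$ over $t\in B_L$. For real $a$, the function $f_L=L(e^{\iota aY_L/L}-1)$ is bounded in modulus by $|a|W_k$ and tends pointwise to $\iota a\,\eta(\cdot;t_k^0)$. By (D), the characteristic function of $L^{-1}\sum_lY_L(z_k(l))$ satisfies
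$$
\big(1+L^{-1}\mathbb E_{t^i_k}f_L\big)^L\to e^{\iota a\bar\eta}.
$$
So this average tends to $\bar\eta$ in probability. The same holds with the minimum in place of the maximum. These two averages bracket the corresponding entry of $-L^{-1}\nabla^2\Lambda$ throughout $B_L$, and the off-diagonal blocks vanish. Therefore
$$
\varepsilon_L:=\max_{t\in B_L}\big\|L^{-1}\nabla^2\Lambda(t)+J\big\|=o_P(1).\tag{3}
$$

*Score.* Fix $a=(a_1,\dots,a_N)\in\mathbb R^P$, and put $X_k=a_k^T\psi_k(z_k(1);t_k^i)$ and $X=\sum_kX_k$. Then $\mathbb EX=0$, $\mathbb EX^2\to a^TVa$ and $|X|\le N\max_k|X_k|$. The inequality $|e^{\iota y}-1-\iota y+y^2/2|\le\min(y^2,|y|^3)$ gives
$$
\Big|L\big(\mathbb Ee^{\iota X/\sqrt L}-1\big)+\tfrac12\mathbb EX^2\Big|
\le N^3\sum_{k=1}^N\mathbb E_{t_k^i}\min\Big(X_k^2,\frac{|X_k|^3}{\sqrt L}\Big).
$$
Each integrand on the right is at most $\|a\|^2W_k$ and tends to zero pointwise, so the sum tends to zero by (D). Hence $\mathbb Ee^{\iota a^TS}=(\mathbb Ee^{\iota X/\sqrt L})^L\to e^{-a^TVa/2}$, that is,
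$$
S\Rightarrow\mathcal N(0,V).\tag{4}
$$

### B. Asymptotic distributions of the local MLE and of $T_{\text{L-MP}}$

On the event $\hat t\in B_L$, consider the remainder
$$
R(t)=\Lambda(t)-\Lambda(\hat t)+\tfrac L2(t-\hat t)^TJ(t-\hat t).
$$
Both $R$ and $\nabla R$ vanish at the interior maximizer $\hat t$, and $\|\nabla^2R\|\le L\varepsilon_L$ on the convex set $B_L$. Integrating along a segment gives, for $t\in B_L$,
$$
\|\nabla R(t)\|\le L\varepsilon_L\|t-\hat t\|,\qquad |R(t)|\le\tfrac L2\varepsilon_L\|t-\hat t\|^2 .
$$
The first bound at $t=t^i$ and the second at $t=t^0$ read
$$
\|S-Ju\|\le\varepsilon_L\|u\|,\qquad
\Big|2\log T_{\text{L-MP}}-\|J^{1/2}(u+h_L)\|^2\Big|\le\varepsilon_L\|u+h_L\|^2.\tag{5}
$$

Let $\lambda>0$ be the least eigenvalue of $J$. The first inequality gives $(\lambda-\varepsilon_L)\|u\|\le\|S\|$, so $u$ is bounded in probability by (3) and (4). Both right sides in (5) are therefore $o_P(1)$. With $\Gamma=J^{-1}VJ^{-1}$, it follows from (4) that
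$$
u\Rightarrow\mathcal N(0,\Gamma),\qquad
2\log T_{\text{L-MP}}\Rightarrow f_P\big(J^{1/2}h,\ J^{1/2}\Gamma J^{1/2}\big).
$$
By (2), $\Gamma_i\to\Gamma$, $\mu_i\to J^{1/2}h$ and $\Sigma_i\to J^{1/2}\Gamma J^{1/2}$. The approximating laws in (1) thus have these same limits, which proves the lemma. ∎

## References

[1] J. A. Maya and L. Rey Vega. On fully-distributed composite tests with general parametric data distributions in sensor networks. arXiv:2003.02490, 2020.

[2] J. A. Maya and L. Rey Vega. Design and performance analysis of a fully distributed source detection algorithm for WSNs. arXiv:1904.06173, 2019.

[3] C. Varin, N. Reid, and D. Firth. An overview of composite likelihood methods. *Statistica Sinica*, 21:5–42, 2011.

[4] J. T. Kent. Robust properties of likelihood ratio tests. *Biometrika*, 69:19–27, 1982.

[5] R. E. Chandler and S. Bate. Inference for clustered data using the independence loglikelihood. *Biometrika*, 94:167–183, 2007.

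[6] L. J. Wei, D. Y. Lin, and L. Weissfeld. Regression analysis of multivariate incomplete failure time data by modeling marginal distributions. *Journal of the American Statistical Association*, 84:1065–1073, 1989.

[7] T. S. Ferguson. *A Course in Large Sample Theory*. Chapman & Hall, 1996.

[8] A. W. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.

[9] A. Wald. Tests of statistical hypotheses concerning several parameters when the number of observations is large. *Transactions of the American Mathematical Society*, 54:426–482, 1943.

[10] R. R. Davidson and W. E. Lever. The limiting distribution of the likelihood ratio statistic under a class of local alternatives. *Sankhyā, Series A*, 32:209–224, 1970.

[11] C. T. Ng and H. Joe. Model comparison with composite likelihood information criteria. *Bernoulli*, 20:1738–1764, 2014.

[12] T. J. Sweeting. Uniform asymptotic normality of the maximum likelihood estimator. *Annals of Statistics*, 8:1375–1381, 1980.

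[13] C. J. Geyer. Asymptotics of maximum likelihood without the LLN or CLT or sample size going to infinity. arXiv:1206.4762, 2012.

[14] V. Spokoiny. Parametric estimation. Finite sample theory. *Annals of Statistics*, 40:2877–2909, 2012.

[15] J. W. Pratt. On interchanging limits and integrals. *Annals of Mathematical Statistics*, 31:74–77, 1960.
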